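# Matching centralized learning performance with overloaded quantizers under white Gaussian gradient noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—The DEF-ATC (Differential Error Feedback – Adapt Then Combine) strategy is known to match centralized learning when its compression error is negligible next to its estimation error. We ask what happens when the quantizer range η is so small that this condition fails. We assume additive white Gaussian gradient noise, combination weights in detailed balance with the inverse noise powers, and a small fixed mixing parameter. For step-size μ, we consider monotone quantizers with boundedly many levels, range η = O(μ^{3/2}), and thresholds O(μ²/η), including the plain one-bit quantizer. For quadratic costs with a common Hessian, the long-run time-averaged mean-square deviation equals the centralized one up to a relative error O(μ^{1/6}), no matter how small η is. Meanwhile, the stored compression error is at least of order μ²/η and can be arbitrarily large. We identify the limiting law of the quantizer input and show that this input becomes independent of the current estimates. For general smooth strongly convex costs, the same conclusions hold with a weaker rate, from a warm start and over polynomially long horizons, provided that η ≥ μ^{2−β} for some β > 0.**

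***Index Terms*—Error feedback, quantizer overload, one-bit communication, decentralized learning, steady-state performance.**

## I. Introduction

Agents that learn over a network usually have to compress the messages they exchange. Two tools limit the resulting damage. *Differential quantization* encodes increments of the iterates [4], and *error feedback* stores whatever the encoder failed to send and adds it to later messages [5]. The DEF-ATC strategy uses both. Nassif, Carpentiero, Vlaski, Matta, and Sayed [1] report that, with suitable unbiased compressors and a small step-size $\mu$, it has the steady-state mean-square deviation (MSD) of centralized stochastic gradient descent.

Existing guarantees rest on the compression error being small. The extension of DEF-ATC to biased compressors [2] keeps that error at $o(\sqrt\mu)$, below the estimation error. CHOCO-SGD [4] and the recent CED-EF [6] assume contractive compressors. A quantizer with a fixed finite range, however, is neither unbiased nor contractive, and works that use such quantizers design against overload. The one-bit guarantee in [7] sets the range from a bound on the gradients, and [8] treats saturation as a violation of the quantizer model.

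In this work, we ask: *does DEF-ATC still match centralized learning when its quantizer is overloaded nearly all the time?* We take a range $\eta=O(\mu^{3/2})$, far below the size $\mu$ of a single stochastic gradient update. The unsent backlog is then at least of the order of the estimation error, so it cannot be treated as a perturbation. Nevertheless, the answer is affirmative under additive white Gaussian gradient noise, balanced combination weights, and a small fixed mixing parameter. Theorem 1 covers quadratic costs with a common Hessian, over an infinite horizon and with no lower limit on $\eta$. Theorem 2 covers smooth strongly convex costs, over polynomial horizons from a warm start, when $\eta\ge\mu^{2-\beta}$. Both concern time averages.

The explanation is that the stored error acts as a momentum whose kinetic energy is the primitive of the quantizer. In continuous-time Langevin dynamics, the equilibrium law of the position does not depend on the kinetic energy. This classical fact underlies the work of Stoltz and Trstanova [9], which is the closest in mechanism and treats smooth kinetic energies and Metropolis-corrected discretizations. The kinetic energy associated with the one-bit quantizer appears in discontinuous Hamiltonian Monte Carlo [10]. Langevin and fluctuation–dissipation descriptions of uncompressed stochastic gradient methods are given in [11], [12], and one-bit encoding of a Wiener process, without a learning loop, is studied in [13].

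These results do not cover DEF-ATC. Its quantizer is discontinuous, it has no accept/reject step, and the disagreement between agents oscillates an unbounded number of times before equilibrium is reached. Each threshold crossing creates an energy error comparable to the dissipation over a whole oscillation. The main task is to show that these errors cancel and that the network remains stable.

## II. Problem Setup and Algorithmic Framework

**Decentralized optimization:** A network of $K$ agents seeks

$$w^o=\operatorname*{argmin}_{w\in\mathbb R^M}\ \sum_{k=1}^Kp_kJ_k(w),\qquad p_k>0,\quad\sum_kp_k=1.\tag{1}$$

The combination matrix $A=[a_{k\ell}]$ is nonnegative, irreducible, and supported on the communication graph. It satisfies

$$A\mathbb 1=\mathbb 1,\qquad p_ka_{k\ell}=p_\ell a_{\ell k}.\tag{2}$$

A symmetric $A$ gives $p_k=1/K$, as in [1]. We study the recursion of [1] with its damping coefficient set to one.

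---

**Algorithm 1: DEF-ATC**

Start from $w_{k,0}=\phi_{k,0}=w_0$ and $z_{k,0}=0$. At iteration $i\ge1$, agent $k$ performs three steps.

*Adapt:* $\ \psi_{k,i}=w_{k,i-1}-\mu\widehat{\nabla J_k}(w_{k,i-1})$.

*Compress:* form $\chi_{k,i}=\psi_{k,i}-\phi_{k,i-1}+z_{k,i-1}$, broadcast $\mathcal C_k(\chi_{k,i})$, and set
$$z_{k,i}=\chi_{k,i}-\mathcal C_k(\chi_{k,i}),\qquad\phi_{k,i}=\phi_{k,i-1}+\mathcal C_k(\chi_{k,i}).$$

*Combine:* $\ w_{k,i}=(1-\gamma)\phi_{k,i}+\gamma\sum_\ell a_{k\ell}\phi_{\ell,i}$.

---

**Compression operators:** Fix an integer $b\ge1$ and a constant $B\ge3$, and let $\operatorname{sign}(0)=1$.

**Property 1. (Overloaded monotone quantizer).** *The operator $\mathcal C_k$ acts entrywise as*

$$\mathcal C_k(x)=\eta\sum_{m=1}^b\pi_{k,m}\operatorname{sign}(x-\theta_{k,m}),\qquad\pi_{k,m}\ge0,\quad\sum_m\pi_{k,m}=1,\tag{3}$$

*where $0<\eta\le B\mu^{3/2}$ and $|\theta_{k,m}|\le B\mu^2/\eta$.* □

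Expression (3) describes every nondecreasing right-continuous quantizer with at most $b+1$ levels and extreme levels $\pm\eta$. Examples are the saturating uniform quantizer, the ternary dead-zone quantizer, and $\eta\operatorname{sign}(x)$. The last sends exactly one bit per entry, with no norm or other side information.

## III. Mean-square-error performance

### A. Modeling conditions

**Assumption 1.** *Each $J_k$ has a Lipschitz Hessian, and $\nu I\le\nabla^2J_k(w)\le\delta I$ for some $0<\nu\le\delta$.*

**Assumption 2.** *The gradient noises $s_{k,i}=\nabla J_k(w)-\widehat{\nabla J_k}(w)$ do not depend on $w$, are independent over $k$ and $i$, and have law $\mathcal N(0,\sigma_k^2I_M)$. The product $p_k\sigma_k^2=\bar\sigma^2>0$ is the same for all agents.*

The last condition holds for equal noise powers and any symmetric $A$. For unequal powers it prescribes inverse-variance weights $p_k$, which are those produced by the Hastings rule [3], [17].

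The benchmark is the centralized recursion

$$w_i^{\rm cent}=w_{i-1}^{\rm cent}-\mu\sum_kp_k\widehat{\nabla J_k}(w_{i-1}^{\rm cent}).$$

Its first-order MSD is [3]

$$\mathrm{MSD}^{\rm cent}=\frac{\mu\bar\sigma^2}{2}\operatorname{Tr}\big((H^o)^{-1}\big),\qquad H^o=\sum_kp_k\nabla^2J_k(w^o).\tag{4}$$

For $p_k=1/K$, this is expression (29) of [1].

The one-bit recursion is periodic, because the parity of $(\phi_{k,i}-w_0)/\eta$ alternates. We therefore measure performance by time averages,

$$\langle a_i\rangle_N=\frac1N\sum_{i=1}^N\mathbb E\,a_i.$$

Let $\Pi$ be the law on $\mathbb R^{KM}$ with independent entries, those of agent $k$ having density proportional to

$$\exp\Big(-\frac{2}{\mu^2\sigma_k^2}\int_0^x\mathcal C_k(t)\,dt\Big).\tag{5}$$

Let $\chi_i$ and $\phi_i$ stack the agents' vectors, and draw $i$ uniformly from $\{1,\dots,N\}$. We denote by $\mathrm{TV}_N$ the total variation distance between the law of $(\chi_i,\phi_{i-1})$ and the product of $\Pi$ with the law of $\phi_{i-1}$.

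### B. Performance under overload

In both theorems, $\gamma_0>0$ depends only on $K,M,b,B,\nu,\{\sigma_k\}$. The mixing parameter $\gamma\in(0,\gamma_0]$ is fixed and $\mu$ is sufficiently small. The smallness condition on $\mu$ and all constants are **uniform over the quantizers in Property 1**, and in particular over $\eta$.

**Theorem 1. (Steady-state performance).** *Let (2), Property 1, and Assumptions 1 and 2 hold. Suppose that the costs are quadratic with a common Hessian and arbitrary individual minimizers. Then, for every $w_0$ and every agent $k$,*

$$\limsup_{N\to\infty}\left|\frac{\langle\|w^o-w_{k,i}\|^2\rangle_N}{\mathrm{MSD}^{\rm cent}}-1\right|=O(\mu^{1/6}),\tag{6}$$

$$\limsup_{N\to\infty}\mathrm{TV}_N=O(\mu^{1/6}),\tag{7}$$

*and, for a constant $c>0$,*

$$\liminf_{N\to\infty}\langle\|z_{k,i}\|^2\rangle_N\ge c\,\mu^4/\eta^2.\tag{8}$$

**Theorem 2. (General costs).** *Let (2), Property 1, and Assumptions 1 and 2 hold, and fix $\beta\in(0,1/2]$. Suppose that $\eta\ge\mu^{2-\beta}$ and $\|w_0-w^o\|\le B\sqrt\mu$. Then, for every $N$ with $(\mu/\eta)^3\le N\le\mu^{-B}$, statements (6)–(8) hold without the limits and with $O(\mu^{\beta/5})$ in place of $O(\mu^{1/6})$.*

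**Corollary 1. (Matching without tracking).** *In Theorem 1, let $\eta=o(\mu^{3/2})$ and run the centralized recursion on the same data. Then, as $N\to\infty$ and then $\mu\to0$,*

$$\langle\|w_{k,i}-w_i^{\rm cent}\|^2\rangle_N=(2+o(1))\,\mathrm{MSD}^{\rm cent}.$$

*Proof.* See Appendices A and B. □

Expressions (6) and (7) show where the influence of the quantizer goes. Its range and shape determine the law (5) of the backlog, since $\chi_{k,i}$ and $z_{k,i}$ differ by at most $\eta$ per entry. They do not enter the first-order MSD. Corollary 1 shows that the decentralized and centralized errors have the same size but are asymptotically uncorrelated. Hence (6) cannot be obtained by showing that one trajectory stays close to the other.

## IV. Illustration and Limitations

Let agent $k$ observe independent samples $y_{k,i}\sim\mathcal N(w_k^o,\sigma^2I_M)$ and use the loss $\frac12\|w-y_{k,i}\|^2$. Take a symmetric $A$ and $\mathcal C_k(x)=\eta\operatorname{sign}(x)$. Then (5) is a Laplace law with scale $\mu^2\sigma^2/(2\eta)$, and Theorem 1 gives the following values.

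| Range $\eta$ | Scale of the stored error | First-order MSD |
|---|---|---|
| $\mu^{3/2}$ | $\sigma^2\sqrt\mu/2$ | $\mu\sigma^2M/(2K)$ |
| $\mu^2$ | $\sigma^2/2$ | $\mu\sigma^2M/(2K)$ |
| $\mu^3$ | $\sigma^2/(2\mu)$ | $\mu\sigma^2M/(2K)$ |

In the last row, the compression error diverges as $\mu\to0$, while the estimation error vanishes with the exact centralized constant. Overload does slow adaptation. Each entry of $w_{k,i}$ moves by at most $\eta$ per iteration, so removing an initial error of order one takes at least order $1/\eta$ iterations.

We make no claim for non-Gaussian, anisotropic, or state-dependent noise, or for weights that violate the balance conditions. We also do not know whether Theorem 2 extends to an infinite horizon.

## Appendix A: Proofs of Theorems 1 and 2 and Corollary 1

### A. A normalized recursion

Let $\xi_i$ be i.i.d. $\mathcal N(0,I_n)$. From a deterministic initial state, consider

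$$X_i=X_{i-1}-\varepsilon S(X_{i-1})-f(Y_{i-1})+\xi_i,\qquad Y_i=Y_{i-1}+\varepsilon S(X_i),\tag{9}$$

under the following hypotheses.

* **(H1)** The $j$-th entry of $S(x)$ is $d_j\sum_{m=1}^b\pi_{j,m}\operatorname{sign}(x_j-t_{j,m})$. Here $d_j>0$, the $\pi_{j,m}$ are convex weights, and $|t_{j,m}|\le c_0/\varepsilon$.
* **(H2)** $f=\nabla V+r$, where $r$ is measurable and $\|r\|\le\rho\varepsilon$ with $\rho\le1$.
* **(H3)** $V(0)=0$, $\nabla V(0)=0$, $\nabla^2V$ is $c_0$-Lipschitz, and $(\varepsilon^2/c_0)I\le\nabla^2V\le\Lambda I$ with $\Lambda\le1$.

In statements about (9), $\varepsilon$ is sufficiently small, and the positive constants $C,c$ depend only on $n,b,c_0,\{d_j\}$. A subscript $q$ indicates additional dependence on $q$.

Define $U_j(x_j)=d_j\sum_m\pi_{j,m}|x_j-t_{j,m}|$, $U=\sum_jU_j$, and the energy

$$\mathcal E(x,y)=1+\varepsilon U(x)+V(y)-\tfrac\varepsilon2S(x)^\top\nabla V(y).$$

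Since $\|\nabla V\|^2\le2V$, we have

$$\mathcal E=(1+O(\varepsilon))(1+\varepsilon U+V),\qquad\varepsilon\|x\|\le C\mathcal E,\qquad\varepsilon\|y\|+\|f(y)\|\le C\sqrt{\mathcal E}.\tag{10}$$

Write $S_i,f_i,\mathcal E_i$ for the values at $(X_i,Y_i)$, and note that

$$\|f_i-f_{i-1}\|\le C(\Lambda+\rho)\varepsilon.\tag{11}$$

Finally, set $\lambda=\log^2(1/\varepsilon)$, $\bar{\mathcal E}=\max(\mathcal E,\lambda)$, and $\Delta=\varepsilon^{1/3}+\lambda\sqrt\rho$.

**Proposition 1.** *There is $\Lambda_0\in(0,1]$, depending only on $n,b,c_0,\{d_j\}$, such that the following statements hold when $\Lambda+\rho\le\Lambda_0$.*

*(a) For each integer $q\ge2$, all $\varepsilon\le\varepsilon_q$, all $N\ge1$, and every initial state,*

$$\mathbb E\mathcal E_N^q+\varepsilon^2N\langle\mathcal E_i^{q-1}\rangle_N\le C_q\big(\bar{\mathcal E}_0^{\,q}+\varepsilon^2N\lambda^{q-1}\big).\tag{12}$$

*(b) Suppose either that $\mathcal E_0\le\lambda$ and $N\ge\varepsilon^{-3}$, or that the initial state is arbitrary and $N$ is sufficiently large. Then $\langle\mathcal E_i^2\rangle_N\le C\lambda^2$ and, for every symmetric matrix $\Gamma$,*

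$$\big|2\langle Y_i^\top\Gamma\nabla V(Y_i)\rangle_N-\operatorname{Tr}\Gamma\big|\le C\|\Gamma\|\Delta.\tag{13}$$

*Moreover, for $i$ uniform on $\{1,\dots,N\}$, each entry of $X_i$ has density at most $C\varepsilon$. The law of $(X_i,Y_{i-1})$ is within $C\Delta$, in total variation, of the product of the density proportional to $e^{-2\varepsilon U}$ with the law of $Y_{i-1}$.*

The proposition is proved in Appendix B.

### B. Reduction of DEF-ATC to (9)

Set $n=KM$ and $\varepsilon=\eta/\mu\le B\sqrt\mu$. Define blockwise

$$X_{k,i}=\frac{\chi_{k,i}}{\mu\sigma_k},\qquad y_{k,i}=\frac{\phi_{k,i}-w^o}{\mu\sigma_k},\qquad\xi_{k,i}=\frac{s_{k,i}}{\sigma_k}.$$

Then (H1) holds with $d_j=1/\sigma_k$ and $t_{j,m}=\theta_{k,m}/(\mu\sigma_k)$ for the entries of agent $k$. To represent $z_0=0$, choose $X_0$ with $X_0=\varepsilon S(X_0)$. This is possible because each entry of $x-\varepsilon S(x)$ runs from $-\infty$ to $+\infty$ and has only downward jumps.

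Let $L=\operatorname{diag}(\sigma_k)^{-1}(I-A)\operatorname{diag}(\sigma_k)$. By (2) and Assumption 2, $L$ is symmetric, with spectrum in $[0,2]$ and kernel spanned by $v=\operatorname{col}\{\sqrt{p_k}\}$. Algorithm 1 takes the form (9) with

$$f=\gamma(L\otimes I)y+\operatorname{col}\{\sigma_k^{-1}\nabla J_k(w_k)\}.$$

For Theorem 2, define

$$V^\circ(y)=\frac\gamma2y^\top(L\otimes I)y+\frac1\mu\sum_k\sigma_k^{-2}J_k(\phi_k),$$

so that $r=f-\nabla V^\circ=\operatorname{col}\{\sigma_k^{-1}(\nabla J_k(w_k)-\nabla J_k(\phi_k))\}$. For Theorem 1, subtract $\frac{\gamma\mu}2y^\top(L\otimes H^o)y$ from this $V^\circ$, which makes $r=0$. In both cases,

$$\tfrac\gamma2L\otimes I+\mu\nu I\le\nabla^2V^\circ\le(2\gamma+\mu\delta)I.\tag{14}$$

Let $y^\star$ minimize $V^\circ$. Put $Y=y-y^\star$ and $V(Y)=V^\circ(y)-V^\circ(y^\star)$. Since $\varepsilon^2\le B^2\mu$, hypothesis (H3) holds with $c_0$ independent of $\gamma$. We take $\gamma_0=\Lambda_0/3$. In the rest of this appendix, $O(\cdot)$ may depend on the problem data and on $\gamma$.

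Let $\bar\phi=\sum_kp_k\phi_k$. The component $y_\perp$ of $y$ orthogonal to $v\otimes\mathbb R^M$ has blocks $(\phi_k-\bar\phi)/(\mu\sigma_k)$. Also,

$$(v^\top\otimes I)Y=\frac{\bar\phi-\bar\phi^\star}{\mu\bar\sigma},\qquad(v^\top\otimes I)\nabla V=\frac1{\bar\sigma}\sum_kp_k\nabla J_k(\phi_k).\tag{15}$$

The vector $\nabla V^\circ(0)$ is $O(1)$ and, by (1), orthogonal to $v\otimes\mathbb R^M$. Hence (14) gives $\|y_\perp^\star\|=O(1)$ and $V^\circ(0)-V^\circ(y^\star)=O(1)$. Since $\sum_kp_k\nabla J_k(\phi_k^\star)=0$, strong convexity then gives $\bar\phi^\star=w^o+O(\mu)$.

### C. Proof of Theorem 1

Here $\rho=0$ and $\Delta=O(\mu^{1/6})$. Take $N$ sufficiently large. Convexity and (13) with $\Gamma=I$ give $\langle V\rangle_N=O(1)$. By (14),

$$\langle\|\bar\phi_i-w^o\|^2\rangle_N=O(\mu),\qquad\langle\|\phi_{k,i}-\bar\phi_i\|^2+\|w_{k,i}-\bar\phi_i\|^2\rangle_N=O(\mu^2).\tag{16}$$

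Next, apply (13) with $\Gamma=vv^\top\otimes(H^o)^{-1}$ and use (15):

$$\Big\langle(\bar\phi_i-\bar\phi^\star)^\top(H^o)^{-1}\sum_kp_k\nabla J_k(\phi_{k,i})\Big\rangle_N=\mathrm{MSD}^{\rm cent}(1+O(\Delta)).\tag{17}$$

The sum of gradients equals $H^o(\bar\phi_i-w^o)$. By (16) and Cauchy–Schwarz, the left side of (17) is $\langle\|w_{k,i}-w^o\|^2\rangle_N+O(\mu^{3/2})$, which proves (6).

Statement (7) is the total variation bound of Proposition 1 in the original units. Finally, the density bound shows that each entry of $X_i$ exceeds $c/\varepsilon$ in modulus with probability at least $1/2$. Since $z_{k,i}$ is $\mu\sigma_k$ times the $k$-th block of $X_i-\varepsilon S_i$, we obtain (8). □

### D. Proof of Theorem 2

We have $\|r\|=O(\mu\|y_\perp\|)=O(\mu\sqrt{1+V})$. Modify (9) by setting $r=0$ wherever $V>\mu^{-\beta}$. Since $\varepsilon\ge\mu^{1-\beta}$, the modified recursion satisfies (H2) with $\rho=O(\mu^{\beta/2})$, and so $\Delta=O(\mu^{\beta/5})$. The warm start gives $V^\circ(y_0)-V^\circ(0)=O(1)$, whence $\mathcal E_0=O(1)\le\lambda$. Proposition 1(b) therefore applies.

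Equations (16) and (17) follow as before. Now

$$\sum_kp_k\nabla J_k(\phi_k)=H^o(\bar\phi-w^o)+O\big(\max_k\|\phi_k-\bar\phi\|+\|\bar\phi-w^o\|^2\big).$$

Because $\|\bar\phi-w^o\|^2=O(\mu\mathcal E)$, the remainder contributes $O((\mu\lambda)^{3/2})$ to (17). All three claims thus hold for the modified recursion.

The two recursions coincide up to time $N$ unless $V(Y_i)>\mu^{-\beta}$ for some $i\le N$. By (12) and Markov's inequality, this event has probability at most $C_qN^2\lambda^q\mu^{\beta q}$. For large $q$, that is smaller than any prescribed power of $\mu$. In both recursions, $\|\phi_{k,i}-w_0\|\le N\eta\sqrt M$. The event therefore changes the MSD and all probabilities by negligible amounts, and the claims transfer to Algorithm 1. □

### E. Proof of Corollary 1

The centralized error at time $i$ equals $(I-\mu H^o)^t$ times its value at time $i-t$, plus a centered term independent of the history up to $i-t$. Its limiting mean square is $\mathrm{MSD}^{\rm cent}(1+O(\mu))$. Also, $\|w_{k,i}-w_{k,i-t}\|\le t\eta\sqrt M$. Therefore,

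$$\limsup_{N\to\infty}\big|\langle(w_{k,i}-w^o)^\top(w_i^{\rm cent}-w^o)\rangle_N\big|=O\big(t\eta\sqrt\mu+\mu e^{-\mu\nu t}\big).$$

The choice $t=\lceil\mu^{-1/4}\eta^{-1/2}\rceil$ makes this $o(\mu)$. Expanding the square and using (6) completes the proof. □

## Appendix B: Proof of Proposition 1

We split energy changes into heat and discretization error, as is done for Langevin integrators in [14]. We also use Stein's method [15] and state-dependent drift windows in the manner of [16]. The required estimates are derived below.

Fix a window length $T$ and write $\langle\cdot\rangle=\langle\cdot\rangle_T$. Call $T$ *long* if $\log(T+1)\le\varepsilon^2T$. In this appendix, $X_{i,j}$ denotes entry $j$ at time $i$. Define

$$u_i=\xi_i-\varepsilon S_{i-1},\qquad Q_i=\tfrac\varepsilon2(S_i+S_{i-1})^\top u_i,$$

$$\hat u_i=\mathbb E[u_i\mid X_i,Y_{i-1}],\qquad D_i=\hat u_i-\varepsilon S_i,\qquad\mathcal D=\varepsilon^{-2}\langle\|D_i\|^2\rangle.$$

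Here $Q_i$ is the heat and $\mathcal D$ measures the departure from equilibrium. Let $G(x,y)$ be either linear in $x$, or bounded and Lipschitz in $x_j$. Gaussian integration by parts in $\xi_{i,j}$ gives

$$\mathbb E\,\partial_{x_j}G(X_i,Y_{i-1})=\mathbb E\big[(D_{i,j}+\varepsilon S_{i,j}+\varepsilon S_{i-1,j})\,G(X_i,Y_{i-1})\big].\tag{18}$$

Lemmas 1–3 hold for every initial state, with the same constants.

### A. Entropy inequality

**Lemma 1.** *For every $T\ge1$,*

$$\varepsilon^2\mathcal D+4\langle Q_i\rangle\le C\,\frac{\log(T+1)}T.\tag{19}$$

*If $T$ is long, then for every entry $j$ and every interval $I$,*

$$\mathcal D\le C,\qquad\langle S_i^\top\xi_i\rangle\le C\varepsilon,\qquad\langle1\{X_{i,j}\in I\}\rangle\le C\varepsilon|I|.\tag{20}$$

*Proof.* For $i\ge1$, $X_i$ has a density and $Y_{i-1}$ takes finitely many values. Let $h_i$ be the entropy of $(X_i,Y_{i-1})$ with respect to Lebesgue measure times counting measure. It is finite, and $h_i\ge h_1=h(\xi_1)$. The bijection $(x,y)\mapsto(x,y+\varepsilon S(x))$ preserves the reference measure, so $h_i$ is also the entropy of $(X_i,Y_i)$.

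For $i\ge2$, expand the entropy of $(X_{i-1},Y_{i-1},X_i)$ in two ways. Since $u_i=X_i-X_{i-1}+f_{i-1}$,

$$h_{i-1}+h(\xi_1)=h_i+h(u_i\mid X_i,Y_{i-1}).$$

Comparison with the density $\mathcal N(\hat u_i,I)$ bounds the last entropy by $h(\xi_1)+\frac12(\mathbb E\|u_i-\hat u_i\|^2-n)$. Since $\mathbb E\|u_i\|^2=n+\varepsilon^2\mathbb E\|S_{i-1}\|^2$, we obtain

$$\mathbb E\|\hat u_i\|^2\le\varepsilon^2\mathbb E\|S_{i-1}\|^2+2(h_i-h_{i-1}).\tag{21}$$

The vector $Y_{T-1}$ takes at most $(2T)^{nb}$ values. By (11), $X_T-X_0+Tf_0$ has second moment at most $CT^4$. Hence $h_T-h_1\le C\log(T+1)$. Also, $\mathbb E\|\hat u_1\|^2\le C$. Expanding the square gives

$$\mathbb E\|D_i\|^2+4\mathbb EQ_i=\mathbb E\|\hat u_i\|^2+\varepsilon^2\mathbb E\|S_i\|^2-2\varepsilon^2\mathbb E\|S_{i-1}\|^2.$$

Summing and using (21) proves (19).

We have $\mathbb EQ_i=\frac\varepsilon2\mathbb ES_i^\top\xi_i+O(\varepsilon^2)$, and $\mathbb ES_i^\top\xi_i\ge0$ because $S$ is monotone. The first two bounds in (20) follow. For the third, apply (18) to $G=\int_{-\infty}^{x_j}1_I$, which is bounded by $|I|$. □

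### B. Energy balance

**Lemma 2.** *Let $T$ be long, let $R\ge\log(1/\varepsilon)$, and set $P_R=\langle1\{\|f_i\|\ge R/4\}\rangle$. Then*

$$\frac{\mathcal D}8+\frac{\mathbb E\mathcal E_T-\mathcal E_0}{\varepsilon^2T}\le C\Big(\Lambda P_R+\rho+\varepsilon R^5+\frac{\log(T+1)+\varepsilon\mathcal E_0+\varepsilon\mathbb E\mathcal E_T}{\varepsilon^2T}\Big).\tag{22}$$

*Proof.* Let $\kappa(x,x')=\frac12(\operatorname{sign}x'-\operatorname{sign}x)(x+x')$, so that

$$|x'|-|x|=\tfrac12(\operatorname{sign}x'+\operatorname{sign}x)(x'-x)+\kappa(x,x').$$

Apply this identity to $U$, and apply the trapezoidal rule to $V$, for which the error is $O(\varepsilon^3)$. The terms containing $\nabla V$ cancel, leaving

$$\mathcal E_i-\mathcal E_{i-1}=Q_i+\varepsilon\tau_i+O\big((\rho+\varepsilon)\varepsilon^2\big),\tag{23}$$

where $\tau_i=\sum_{j,m}d_j\pi_{j,m}\,\kappa(X_{i-1,j}-t_{j,m},X_{i,j}-t_{j,m})$.

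Fix $(j,m)$. Write $x_i=X_{i,j}-t_{j,m}$, $\varsigma_i=\operatorname{sign}x_i$, $F_i=f_{i,j}$, and $\kappa_i=\kappa(x_{i-1},x_i)$. Then

$$|\kappa_i|\le|x_i-x_{i-1}|\,1\{\varsigma_i\ne\varsigma_{i-1}\}=\tfrac12(\varsigma_i-\varsigma_{i-1})(u_{i,j}-F_{i-1}).\tag{24}$$

In particular, $\mathbb E|\kappa_1|\le C\mathcal E_0$. We split each remaining term $\kappa_{i+1}$ according to whether $|F_{i-1}|\le R+1$.

*Moderate forces.* For each $t$, the function $x\mapsto\kappa(x,x+t)$ is bounded by $|t|$, is supported between $0$ and $-t$, and has integral zero. With $\xi\sim\mathcal N(0,1)$, define

$$\bar\kappa(x,a)=\mathbb E\,\kappa(x,x-a+\xi),\qquad G(x,a)=\int_{-\infty}^x\bar\kappa(x',a)\,dx'.$$

Note that $\partial_a\bar\kappa=-\mathbb E[\xi\,\kappa(x,x-a+\xi)]$. Put $Z=|\xi|+R+2$. For $|a|\le R+2$, both $|G|$ and $|\partial_a\bar\kappa|$ are at most

$$\bar G(x)=\mathbb E\big[Z^2\,1\{|x|\le Z\}\big],\qquad\text{and}\qquad\int\bar G\le CR^3,\quad\int\bar G^2\le CR^5.$$

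The conditional mean of $\kappa_{i+1}$ given the history up to time $i$ is $\bar\kappa(x_i,F_i+\varepsilon S_{i,j})$. On $\{|F_{i-1}|\le R+1\}$, it differs from $\bar\kappa(x_i,F_{i-1})$ by at most $C\varepsilon\bar G(x_i)$, by (11). Now apply (18) to $G(x_i,F_{i-1})1\{|F_{i-1}|\le R+1\}$, which is a function of $(X_i,Y_{i-1})$. Cauchy–Schwarz and the density bound in (20) give

$$\frac1T\sum_{i=1}^{T-1}\big|\mathbb E\,\kappa_{i+1}1\{|F_{i-1}|\le R+1\}\big|\le\big\langle(\|D_i\|+C\varepsilon)\bar G(x_i)\big\rangle\le C\varepsilon\big(\sqrt{\mathcal D\varepsilon R^5}+\varepsilon R^3\big).\tag{25}$$

*Large forces.* Each remaining $\kappa_i$ has $|F_{i-1}|\ge R$, by (11). Let $\omega(a)=\min\{1,(2|a|/R-1)_+\}$ and $g(a)=a\omega(a)$. The function $g$ is 3-Lipschitz. We claim that, for all $i\geq1$,

$$\omega(F_{i-1})|\kappa_i|\le-g(F_{i-1})(\varsigma_i-\varsigma_{i-1})+2|u_{i,j}|\,1\{|u_{i,j}|\ge R/2\}.\tag{26}$$

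By (24), it suffices to bound $\frac12\omega(F_{i-1})(\varsigma_i-\varsigma_{i-1})(u_{i,j}+F_{i-1})$ by the last term. If $|u_{i,j}|<|F_{i-1}|$, any crossing has the direction of $-F_{i-1}$, so this expression is nonpositive. Otherwise it is at most $2|u_{i,j}|$, and it vanishes unless $|u_{i,j}|\ge|F_{i-1}|\ge R/2$. This proves (26).

The last term of (26) has mean at most $C\varepsilon^2$, by the Gaussian tail bound. By (11),

$$|g(F_i)-g(F_{i-1})|\le C(\Lambda+\rho)\varepsilon\,1\{|F_i|\ge R/4\}.$$

Summation by parts and (10) therefore give

$$\langle\omega(F_{i-1})|\kappa_i|\rangle\le C\varepsilon(\Lambda P_R+\rho+\varepsilon)+C(\mathcal E_0+\mathbb E\mathcal E_T)/T.\tag{27}$$

Average (23) and insert (19), (25), and (27). The inequality $C\sqrt{\mathcal D\varepsilon R^5}\le\mathcal D/8+C'\varepsilon R^5$ then yields (22). □

### C. Equipartition

**Lemma 3.** *For $T\ge1$, set*

$$\mathrm{Err}=(\sqrt{\mathcal D}+\rho+\varepsilon)\langle\mathcal E_i^2\rangle^{1/2}+\frac{\mathcal E_0^{3/2}+\mathbb E\mathcal E_T^{3/2}}{\varepsilon^2T}.$$

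*Then, for every symmetric $\Gamma$,*

$$\big|2\langle Y_i^\top\Gamma\nabla V(Y_i)\rangle-\operatorname{Tr}\Gamma\big|\le C\|\Gamma\|\,\mathrm{Err},\qquad\langle\mathcal E_i\rangle\le C(1+\mathrm{Err}).\tag{28}$$

*Proof.* Assume $\|\Gamma\|=1$. Apply (18) to $G=(\Gamma x)_j$, sum over $j$, and use (10):

$$\varepsilon\langle(S_i+S_{i-1})^\top\Gamma X_i\rangle=\operatorname{Tr}\Gamma-\langle D_i^\top\Gamma X_i\rangle=\operatorname{Tr}\Gamma+O(\mathrm{Err}).\tag{29}$$

Define $W_i=2Y_i-\varepsilon S_i$ and $\Psi_i=W_i^\top\Gamma X_i+(Y_i-\varepsilon S_i)^\top\Gamma(Y_i-\varepsilon S_i)$. Recursion (9) gives exactly

$$\Psi_i-\Psi_{i-1}=\varepsilon(S_i+S_{i-1})^\top\Gamma X_i+W_{i-1}^\top\Gamma(\xi_i-f_{i-1}).$$

By (10), both $|\Psi_i|$ and $|W_i^\top\Gamma f_i|$ are at most $C\mathcal E_i^{3/2}/\varepsilon^2$. Averaging and shifting one index gives $\langle W_i^\top\Gamma f_i\rangle=\operatorname{Tr}\Gamma+O(\mathrm{Err})$. The first claim follows, since

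$$W_i^\top\Gamma f_i=2Y_i^\top\Gamma\nabla V(Y_i)+O\big((\rho+\varepsilon)\sqrt{\mathcal E_i}\big).$$

Now take $\Gamma=I$. Convexity gives $\langle V\rangle\le C(1+\mathrm{Err})$. In the notation of Lemma 2, $(\varsigma_i+\varsigma_{i-1})x_i\ge2|x_i|-2|x_i-x_{i-1}|$. Together with $|t_{j,m}|\le c_0/\varepsilon$, this yields

$$\varepsilon(S_i+S_{i-1})^\top X_i\ge2\varepsilon U(X_i)-C-C\varepsilon\big(\|\xi_i\|+\sqrt{\mathcal E_i}\big).$$

Thus (29) gives $\varepsilon\langle U\rangle\le C(1+\mathrm{Err})$, and (10) proves the second claim. □

### D. Stability: proof of part (a)

At high energy, Lemma 3 forces $\mathcal D$ to be bounded away from zero, and Lemma 2 then forces the energy to decrease. We turn this observation into moment bounds.

*Step 1: fluctuations within a window.* Let $T$ be long and $i\le T$. By (24),

$$|\tau_l|\le\tfrac12(S_l-S_{l-1})^\top(u_l-f_{l-1}).$$

Summation by parts and (11) give $\sum_{l\le i}(S_l-S_{l-1})^\top f_{l-1}=O(\|f_0\|+\varepsilon T)$. Hence (23) implies

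$$|\mathcal E_i-\mathcal E_0|\le\varepsilon\Big|\sum_{l\le i}S_l^\top\xi_l\Big|+\varepsilon\Big|\sum_{l\le i}S_{l-1}^\top\xi_l\Big|+C\big(\varepsilon^2T+\varepsilon\sqrt{\mathcal E_0}\big).$$

Let $a_l=\mathbb E[S_l^\top\xi_l\mid X_{l-1},Y_{l-1}]\ge0$. The sums of $S_{l-1}^\top\xi_l$ and of $S_l^\top\xi_l-a_l$ are martingales. By Burkholder's inequality, their $L^q$ norms are at most $C_q\sqrt T$.

By (20), $\mathbb E\sum_{l\le T}a_l\le C\varepsilon T$ from every initial state. Successive conditioning (Khas'minskii's argument) then gives

$$\mathbb E\Big(\sum_{l\le T}a_l\Big)^q\le q!\,\mathbb E\sum_{l_1\le\dots\le l_q\le T}a_{l_1}\cdots a_{l_q}\le q!\,(C\varepsilon T)^q.$$

Since $\varepsilon\sqrt T\le C\varepsilon^2T$, we conclude that

$$\|\mathcal E_i-\mathcal E_0\|_{L^q}\le C_q\big(\varepsilon^2T+\varepsilon\sqrt{\mathcal E_0}\big).\tag{30}$$

*Step 2: drift over one window.* Take $T=\lceil\alpha\bar{\mathcal E}_0/\varepsilon^2\rceil$, where $\alpha\in(0,1)$ will depend only on $q$ and the fixed constants. Below, $o(1)$ refers to $\varepsilon\to0$ with $\alpha$ fixed, uniformly in the initial state.

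Because $\bar{\mathcal E}_0\ge\lambda$, we have $\log(T+1)/(\varepsilon^2T)=o(1)$. So $T$ is long, and the right side of (30) is at most $C_q\alpha\bar{\mathcal E}_0$. We require $C_q\alpha\le1/2$.

Suppose $\mathcal E_0\ge\lambda$. Then $\langle\mathcal E_i\rangle\ge\mathcal E_0/2$ and $\|\mathcal E_i\|_{L^2}\le2\mathcal E_0$ for $i\le T$. Dividing the second bound in (28) by $\mathcal E_0$ gives

$$\tfrac12\le C(\sqrt{\mathcal D}+\rho)+o(1).$$

For small $\Lambda_0$, it follows that $\mathcal D\ge c$, with $c$ independent of $q$ and $\alpha$. Apply (22) with $R=\log(1/\varepsilon)$ and $P_R\le1$:

$$\frac{\mathbb E\mathcal E_T-\mathcal E_0}{\varepsilon^2T}\le-\frac c8+C\Lambda_0+o(1)\le-\frac c{16}.$$

The last inequality fixes $\Lambda_0$, independently of $q$. Thus $Z=\mathcal E_T/\mathcal E_0-1$ satisfies $\mathbb EZ\le-c\alpha/16$ and $\|Z\|_{L^q}\le C_q\alpha$. The binomial theorem gives

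$$\mathbb E(1+Z)^q\le1-qc\alpha/16+C_q\alpha^2,$$

which is below one for small $\alpha$. If instead $\mathcal E_0<\lambda$, then $\|\mathcal E_i\|_{L^q}\le2\lambda$. In all cases,

$$\mathbb E\bar{\mathcal E}_T^{\,q}\le(1-c_q)\bar{\mathcal E}_0^{\,q}+C_q\lambda^q,\qquad\|\mathcal E_i\|_{L^q}\le2\bar{\mathcal E}_0\quad(i\le T).\tag{31}$$

*Step 3: concatenation.* Place such windows end to end, with starting times $0=T_0<T_1<\cdots$. At most $1+\varepsilon^2N/(\alpha\lambda)$ of them start before $N$. Summing the first bound in (31), using the strong Markov property, gives

$$\mathbb E\sum_{l:\,T_l<N}\bar{\mathcal E}_{T_l}^{\,q}\le C_q\big(\bar{\mathcal E}_0^{\,q}+\varepsilon^2N\lambda^{q-1}\big).$$

Window $l$ has length at most $2\bar{\mathcal E}_{T_l}/\varepsilon^2$. By the second bound in (31), its conditional contribution to the left side of (12) is at most $C_q\bar{\mathcal E}_{T_l}^{\,q}$. This proves (12). □

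### E. Equilibrium: proof of part (b)

Take $T=N$, which is long. The density bound is then part of (20). Under either hypothesis of part (b), inequality (12) gives

$$\langle\mathcal E_i^{13}\rangle\le C\lambda^{13},\qquad\mathbb E\mathcal E_N^3\le C\varepsilon^2N\lambda^2.$$

In particular, $\langle\mathcal E_i^2\rangle\le C\lambda^2$. Choose $R=\varepsilon^{-1/25}$. By (10) and Markov's inequality, $P_R\le C\lambda^{13}R^{-26}\le C\varepsilon$.

In (22), the term $\mathbb E\mathcal E_N$ on the left absorbs the corresponding term on the right. Hence

$$\mathcal D\le C(\rho+\varepsilon^{4/5}),\qquad\mathrm{Err}\le C\lambda(\sqrt\rho+\varepsilon^{2/5})\le C\Delta.$$

Lemma 3 now gives (13).

It remains to prove the total variation bound. Let $\Pi_j$ be the density proportional to $e^{-2\varepsilon U_j}$. Given a measurable $\varphi_0(x,y)$ with $|\varphi_0|\le1$, obtain $\varphi_j$ by integrating $x_1,\dots,x_j$ against $\Pi_1,\dots,\Pi_j$. Define

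$$G_j(x,y)=\frac1{\Pi_j(x_j)}\int_{-\infty}^{x_j}(\varphi_{j-1}-\varphi_j)\,\Pi_j\,dx_j'.$$

Then $\partial_{x_j}G_j-2\varepsilon[S(x)]_jG_j=\varphi_{j-1}-\varphi_j$ for almost every $x_j$. The integral over the whole line is zero, and $\varepsilon U_j(x_j)=\varepsilon d_j|x_j|+O(1)$. Estimating the integral over the nearer tail therefore gives $|G_j|\le C/\varepsilon$. Applying (18) and summing over $j$,

$$\big|\langle(\varphi_0-\varphi_n)(X_i,Y_{i-1})\rangle\big|\le C\big(\sqrt{\mathcal D}+\langle\|S_i-S_{i-1}\|\rangle\big).$$

If $S_i\ne S_{i-1}$, then either some $X_{i,j}$ lies within $R$ of a threshold, or $\|X_i-X_{i-1}\|>R$. By (20), (11), and the Gaussian tail bound, the averaged probability of these events is at most $C(\varepsilon R+P_R+\varepsilon)$. The right side above is therefore at most $C\Delta$. Taking the supremum over $\varphi_0$ completes the proof. □
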